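# Ensemble Sampling and the Lai–Robbins Bound: The Exact Trade-off Between Ensemble Size and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many models ensemble sampling needs to match the asymptotically optimal regret of Thompson Sampling in stochastic bandits. Let $T$ be the horizon and $m$ the number of models, with $\ln T\ll m\le T^{1-\Omega(1)}$. Under the best instance-independent inflation of its perturbations, the regret of ensemble sampling is the Lai–Robbins bound multiplied by
$$(1+o(1))\,\frac{\ln m}{\ln (m/\ln T)} .$$
Thus $(\ln T)^\gamma$ models, with $\gamma>1$, cost exactly a factor $\gamma/(\gamma-1)$. Asymptotic optimality is attainable if and only if $m=(\ln T)^{\omega(1)}$. Without inflation, $T^{1-o(1)}$ models are necessary. The results hold for Gaussian ensemble sampling with Gaussian rewards, and for an online bootstrap ensemble with arbitrary rewards in $[0,1]$, where the benchmark is the non-parametric Burnetas–Katehakis bound.

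## 1 Introduction

This paper is about ensemble sampling, an exploration method introduced by Lu and Van Roy (2017) and analysed by Qin et al. (2022), Janz et al. (2024, 2026), Lee and Oh (2024), and Hwang and Oh (2026). The learner maintains $m$ models, each fitted to its own randomly perturbed copy of the data. In every round it picks one model uniformly at random and acts greedily for that model. A perturbation is drawn once, when its observation arrives, and is never redrawn. The models can therefore be trained incrementally, which is why such ensembles replace posterior sampling in deep reinforcement learning (Osband et al., 2016).

Memory and computation grow linearly with $m$. The central theoretical question is therefore how large $m$ must be for the method to perform like Thompson Sampling. The existing answers concern regret of order $\sqrt T$. In $K$-armed bandits, however, Thompson Sampling has a much sharper guarantee: its regret on every instance is logarithmic, with the best possible leading constant (Kaufmann et al., 2012; Korda et al., 2013; Riou and Honda, 2020). To our knowledge, it was not known whether ensemble sampling with $m=T^{o(1)}$ can attain this constant, or even $O(\ln T)$ regret.

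There is reason to doubt it. If all $m$ models underrate the best arm, that arm may never be pulled again. Making this unlikely with few models requires inflating the variance of the perturbations by a factor $1/\eta$ that grows with $T$. In the usual analyses, regret grows with this factor.

We show that the finiteness of the ensemble pays for the inflation. The following informal calculation explains why.

- After $n$ pulls, one model overrates a sub-optimal arm with probability about $e^{-\eta nD}$, where $D$ is the divergence in the Lai–Robbins bound. Once $n\approx \ln m/(\eta D)$, none of the $m$ models does so. Since nothing is redrawn, the arm is then dropped.
- Bad rewards that occur with probability $1/T$ leave each model optimistic about the best arm with probability about $T^{-\eta}$. To retain an optimistic model with probability $1-1/T$, we need $mT^{-\eta}\gtrsim\ln T$.

The largest safe choice is $\eta\approx\ln(m/\ln T)/\ln T$, which gives the factor in the abstract.

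**Preview of results.** Theorem 4.2 proves that this factor is attained. Theorem 4.5 proves that it cannot be improved: any inflation between $1$ and $\sqrt T$ that does better on even one instance has polynomial regret on another. Corollary 4.8 gives the resulting thresholds on $m$. One consequence is an asymptotically optimal algorithm for all reward distributions on $[0,1]$ that keeps only two running sums per arm and model and never computes a divergence.

## 2 Learning Problem

We first describe the bandit model and then the benchmark.

### 2.1 Stochastic Bandits

An instance consists of $K\ge2$ reward distributions $\nu_1,\dots,\nu_K$ with means $\mu_1,\dots,\mu_K$. We label the arms so that $\mu_1=\max_i\mu_i$ and write $\Delta_i=\mu_1-\mu_i$. Ties are allowed, but some $\Delta_i$ is positive. In round $t$ the learner pulls an arm $i_t$ and receives an independent draw from $\nu_{i_t}$. With $N_i(T)$ the number of pulls of arm $i$ in $T$ rounds, the regret is
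$$\mathcal R(T)=\sum_i\Delta_i\,\mathbb E[N_i(T)].$$

We consider two classes of instances. In the *Gaussian class*, $\nu_i=\mathcal N(\mu_i,1)$. In the *bounded class*, the $\nu_i$ are arbitrary distributions on $[0,1]$ with $\mu_1<1$.

### 2.2 Asymptotic Optimality

For a distribution $\nu$ with mean $\mu<x$, let $D(\nu,x)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over distributions $\nu'$ of the same class with mean above $x$. In the Gaussian class, $D(\nu,x)=(x-\mu)^2/2$. In the bounded class, for $x<1$, Honda and Takemura (2010) show that
$$D(\nu,x)=\max_{\lambda\in[0,1]}\ \mathbb E_{X\sim\nu}\ln\Big(1-\lambda+\lambda\,\frac{1-X}{1-x}\Big).\tag{1}$$
In both classes $D$ is positive and continuous in $x$. For (1), continuity follows from $0\le D(\nu,x')-D(\nu,x)\le\ln\frac{1-x}{1-x'}$ for $x<x'<1$. Define
$$\Lambda=\sum_{i:\Delta_i>0}\frac{\Delta_i}{D(\nu_i,\mu_1)} .$$

An algorithm, which may know $T$, is *consistent* if $\mathcal R(T)=o(T^{\varepsilon})$ for every $\varepsilon>0$ on every $K$-armed instance of the class.

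**Theorem 2.1** (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). *Every consistent algorithm satisfies $\mathcal R(T)\ge(1-o(1))\Lambda\ln T$ on every instance.*

The proof by Garivier et al. (2019) treats each horizon separately, so it covers algorithms that know $T$. An algorithm is *asymptotically optimal* if it matches this bound on every instance.

Throughout, $L=\ln T$, and limits are taken as $T\to\infty$ with the instance fixed. The positive constants $c,C$ may change from line to line. They may depend on the instance and on fixed auxiliary parameters such as $x$ and $\varepsilon$, but never on $T$, $m$, $\eta$ or the number of pulls.

## 3 Related Work

We group earlier work by whether perturbations persist or are redrawn.

Ensemble sampling keeps its perturbations. Qin et al. (2022) bound its Bayesian regret and match Thompson Sampling when $m$ is linear in $T$. In $d$-dimensional linear bandits, Janz et al. (2024) prove $\tilde O(d^{5/2}\sqrt T)$ regret for a symmetrized version with $O(d\ln T)$ models. Lee and Oh (2024) obtain $\tilde O(d^{3/2}\sqrt T)$ with $O(K\ln T)$ models. Janz et al. (2026) obtain the same rate with $O(d\ln T)$ models and show that $m\le d/2$ can fail on the unit ball. Hwang and Oh (2026) reduce the size further by occasionally redrawing the ensemble. These results cover more general action sets than ours, but none gives the instance-dependent rate.

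Bootstrap ensembles for bandits were proposed by Eckles and Kaptein (2014) and Osband and Van Roy (2015). Tiapkin et al. (2023) use ensembles with inflated Dirichlet weights and optimistic pseudo-observations in Q-learning, act on the ensemble maximum, and prove worst-case bounds. Cassel et al. (2024) obtain variance-dependent bounds from a different ensemble, which splits the data into batches.

Logarithmic regret is well understood when the randomness is redrawn in every round. Examples are Thompson Sampling (Agrawal and Goyal, 2017) and the bootstrap with pseudo-rewards (Kveton et al., 2019). The non-parametric Thompson Sampling of Riou and Honda (2020) is asymptotically optimal in the bounded class, but it reweights the entire history in each round. Baudry et al. (2023) lower the cost of optimal algorithms for this class by approximating $D$.

Hu et al. (2025, Lemma 4.1) use anti-concentration to show that the largest of a fixed number of inflated Gaussian draws exceeds the true mean with probability $1-O(1/T)$. Their algorithm has $O(\ln T)$ regret with $\tilde O(\sqrt T)$ draws per posterior, and $O(\ln^2T)$ regret with $O(\ln T)$ draws. Our Lemma 4.3 uses the same device, with the sharp exponent, and also controls the fraction of optimistic draws.

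Our upper bound splits pulls at a threshold, as in Agrawal and Goyal (2017). Their next step needs the sampled values of different arms to be conditionally independent. This fails for an ensemble, where one index selects the values of all arms. Lemma 4.4 replaces that step.

## 4 Ensemble Sampling

We present the algorithm, then its regret bound (Theorem 4.2) and the matching lower bound (Theorem 4.5).

### 4.1 Ensemble Sampling Algorithm

Algorithm 1 has two versions. ES-G is always run on the Gaussian class and ES-B on the bounded class. Every result below applies to both.

> **Algorithm 1: Ensemble sampling**
>
> **Input:** ensemble size $m$ and inverse inflation $\eta\in(0,1]$.
>
> **Initialization.** For each arm $i$ and model $j\in[m]$:
> - ES-G: draw $A_i^j\sim\mathcal N(0,1/\eta)$ and set $B_i^j=1$.
> - ES-B: draw $w\sim\mathrm{Exp}(1)$ and set $A_i^j=B_i^j=w$.
>
> **For** $t=1,\dots,T$:
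> 1. Draw $J_t$ uniformly from $[m]$.
> 2. Pull $i_t\in\arg\max_iA_i^{J_t}/B_i^{J_t}$, breaking ties by a fixed rule, and observe the reward $X$.
> 3. For each $j\in[m]$:
>    - ES-G: draw $\xi\sim\mathcal N(0,1/\eta)$ and add $(X+\xi,\,1)$ to $(A_{i_t}^j,B_{i_t}^j)$.
>    - ES-B: draw $w\sim\mathrm{Gamma}(\eta)$ and add $(wX,\,w)$ to $(A_{i_t}^j,B_{i_t}^j)$.

All draws are independent, and $\mathrm{Gamma}(\eta)$ has shape $\eta$ and rate $1$. ES-G is standard linear ensemble sampling on orthonormal arms, and $\eta=1$ gives the algorithm of Lu and Van Roy (2017). ES-B is an online Bayesian bootstrap (Rubin, 1981) with one pseudo-reward equal to $1$, as in Riou and Honda (2020).

**The table of values.** We may draw in advance the reward $X_{i,s}$ and the perturbations for the $s$-th pull of each arm $i$. After $n\ge0$ pulls, model $j$ gives arm $i$ the value
$$\theta_{i,n}^j=\frac{\xi_{i,0}^j+\sum_{s=1}^n(X_{i,s}+\xi_{i,s}^j)}{n+1}\quad\text{(ES-G)},\qquad
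\theta_{i,n}^j=\frac{w_{i,0}^j+\sum_{s=1}^nw_{i,s}^jX_{i,s}}{w_{i,0}^j+\sum_{s=1}^nw_{i,s}^j}\quad\text{(ES-B)}.$$
We call the collection of these values the *table*. It is independent of $(J_t)_{t\ge1}$. For a threshold $x$, let
$$f_{i,n}=\frac1m\,\big|\{j:\theta_{i,n}^j>x\}\big| .$$

**One model of one arm.** Fix an arm with distribution $\nu$ and mean $\mu$, and drop the indices $i,j$. Fix a threshold $x$, with $x\in[0,1)$ for ES-B. Let
$$p_n=\mathbb P\{\theta_n>x\mid X_1,X_2,\dots\}.$$
Given the rewards, $mf_{n}$ is $\mathrm{Binomial}(m,p_n)$. The evidence that the mean lies below $x$ is measured by
$$Z_n=\frac{n+1}{2}\,(x-\bar X_n)_+^2,\qquad \bar X_n=\frac{1}{n+1}\sum_{s=1}^nX_s\qquad\text{(ES-G)},$$
$$Z_n=\max_{\lambda\in[0,1]}\sum_{s=1}^n\ln(1-\lambda+\lambda U_s),\qquad U_s=\frac{1-X_s}{1-x}\qquad\text{(ES-B)}.$$
The variable $Z_n$ is non-negative and does not depend on $m$ or $\eta$. The next lemma is proved in Appendix B.

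**Lemma 4.1.** *The following hold for all $n\ge0$ and $\eta\in(0,1]$.*

*(a) $p_n\ge\exp\big(-\eta Z_n-C(1+\eta n+\eta Z_n)^{3/4}\big)$.*

*(b) If $x>\mu$, then $\limsup_nZ_n/n\le D(\nu,x)$ almost surely. Also, for each fixed $D'\in(0,D(\nu,x))$,*
$$\mathbb P\{p_n>e^{-D'\eta n}\}\le Ce^{-cn}.$$

*(c) If $x<\mu$, then $\mathbb E[e^{Z_n}]\le C$ and $\mathbb P\{1-p_n>e^{-c\eta n}\}\le Ce^{-cn}$.*

Taking expectations in (b) and (c) gives
$$\mathbb E[f_{i,n}]\le Ce^{-c\eta n}\ \text{ if }\mu_i<x,\qquad \mathbb E[1-f_{i,n}]\le Ce^{-c\eta n}\ \text{ if }\mu_i>x.\tag{2}$$

### 4.2 Regret Analysis of Ensemble Sampling

A *tuning* is a choice of $m$ and $\eta$ for each $T$ that does not depend on the instance. When $m/L\to\infty$, define
$$r=\ln\frac mL,\qquad \rho=\frac{\ln m}{r},\qquad\eta_*=\frac{r-r^{4/5}}{L}.$$

**Theorem 4.2.** *Suppose that $m/L\to\infty$, that $m\le T^\alpha$ for a constant $\alpha\in(0,1)$, and that $0<\eta\le\eta_*$. Then on every instance,*
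$$\mathcal R(T)\le(1+o(1))\,\Lambda\,\frac{\ln m}{\eta}.$$
*In particular, $\eta=\eta_*$ gives $\mathcal R(T)\le(1+o(1))\,\rho\,\Lambda\ln T$.*

**Discussion.** For example, $m=\lceil\exp((\ln\ln T)^2)\rceil$ gives $\rho\to1$. The algorithm is then asymptotically optimal, although its variance is inflated by about $\ln T/(\ln\ln T)^2$. It stores $2Km$ numbers and uses $O(K+m)$ arithmetic operations and random draws per round.

The proof uses two lemmas. For a threshold $x<\mu_1$, let
$$f_*=\min_{0\le n<T}f_{1,n}.$$
The first lemma, proved in Appendix C, says that the optimal arm keeps enough optimistic models.

**Lemma 4.3.** *Under the assumptions of Theorem 4.2, there is an event $G$, determined by the table, such that $\mathbb P(G^c)=O(1/T)$ and $f_*>0$ on $G$. Moreover, $\mathbb E[f_*^{-\kappa}\mathbf 1_G]=O(1)$ for each fixed $\kappa\in(0,1/\alpha)$.*

Call a round *low* if the selected model gives every arm a value of at most $x$. Let $N_{\rm low}$ be the number of low rounds. A model that is optimistic about arm 1 may still prefer another arm, so we cannot charge low rounds only to pulls of arm 1. We charge them to pulls of arms on which the models disagree.

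**Lemma 4.4.** *For every $\tau\in(0,1]$ and every table with $f_*>0$,*
$$\mathbb E[N_{\rm low}\mid\text{table}]\le\Big(\frac K{f_*}\Big)^{1+\tau}\sum_{k=1}^K\sum_{n\ge0}g_{k,n}^{\tau},\qquad\text{where } g_{k,n}=\min\{f_{k,n},1-f_{k,n}\}.$$

*Proof.* Condition on the table and on $J_1,\dots,J_{t-1}$. This determines the number $n_k$ of earlier pulls of each arm $k$. Let $\beta$ be the conditional probability that round $t$ is low. Let $q_k$ be the conditional probability that it is not low and arm $k$ is pulled.

A model that puts any arm above $x$ does not produce a low round. Hence $\beta\le1-f_{k,n_k}$ for every $k$. Taking $k=1$ gives $\sum_kq_k=1-\beta\ge f_*$, so some $k$ has $q_k\ge f_*/K$. This arm also satisfies $f_{k,n_k}\ge q_k\ge f_*/K$. Therefore
$$\beta\le(1-f_{k,n_k})\cdot\frac{Kq_k}{f_*}\cdot\Big(\frac{Kf_{k,n_k}}{f_*}\Big)^{\tau}\le\Big(\frac K{f_*}\Big)^{1+\tau}\sum_{k'=1}^Kq_{k'}\,g_{k',n_{k'}}^\tau .$$
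Each $q_{k'}$ is at most the conditional probability of pulling $k'$. Each pair $(k',n)$ occurs at most once as a pulled arm together with its number of earlier pulls. Summing over $t$ and taking expectations given the table proves the lemma. ∎

*Proof of Theorem 4.2.* Fix a sub-optimal arm $i$, a threshold $x<\mu_1$ above all sub-optimal means, and $D'\in(0,D(\nu_i,x))$. If arm $i$ receives its $(n+1)$-th pull in a round that is not low, then $f_{i,n}>0$. Thus
$$N_i(T)\le\sum_{n\ge0}\mathbf 1\{f_{i,n}>0\}+N_{\rm low}.$$

By Lemma 4.1(b) and a union bound over the models, the sum has expectation at most
$$\sum_{n\ge0}\Big(\min\{1,me^{-D'\eta n}\}+Ce^{-cn}\Big)\le\frac{1+\ln m}{D'\eta}+C .$$

For the low rounds, choose $\tau\in(0,1]$ with $(1+\tau)^2<1/\alpha$. Hölder's inequality and $g_{k,n}\le1$ give
$$\mathbb E\big[f_*^{-(1+\tau)}\mathbf 1_G\,g_{k,n}^\tau\big]\le\Big(\mathbb E\big[f_*^{-(1+\tau)^2}\mathbf 1_G\big]\Big)^{\frac1{1+\tau}}\big(\mathbb E[g_{k,n}]\big)^{\frac\tau{1+\tau}}\le Ce^{-c\eta n}.$$
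The last step uses Lemma 4.3 and (2), which applies because no arm has mean $x$. By Lemma 4.4,
$$\mathbb E[N_{\rm low}]\le T\,\mathbb P(G^c)+C\sum_{n\ge0}e^{-c\eta n}=O(1/\eta).$$

Since $\ln m\to\infty$, we obtain $\limsup_T\eta\,\mathbb E[N_i(T)]/\ln m\le1/D'$. Let $D'\uparrow D(\nu_i,x)$ and then $x\uparrow\mu_1$. Multiplying by $\Delta_i$ and summing proves the first claim. The second follows from $\eta_*=(1-o(1))r/L$. ∎

### 4.3 Lower Bound for Ensemble Sampling

We now show that the factor $\rho$ cannot be reduced. In this section, all tunings satisfy $T^{-1/2}\le\eta\le1$.

**Theorem 4.5.** *Every consistent tuning has the following properties. They also hold along any infinite set of horizons.*

1. *$m=\Omega(\ln T)$. If $\eta$ is a constant, then $m\ge T^{\eta-o(1)}$.*
2. *If $m/\ln T\to\infty$, then $\mathcal R(T)\ge(1-o(1))\,\rho\,\Lambda\ln T$ on every instance.*
3. *If $m=O(\ln T)$, then $\mathcal R(T)=\Omega(\ln T\cdot\ln\ln T)$ on every instance.*

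The proof combines two lemmas, proved in Appendices D and E. The first bounds from below the probability that the optimal arm is abandoned. The second shows that inflation forces pulls of every sub-optimal arm.

**Lemma 4.6.** *In each statement below, arm 1 is the only optimal arm, and neither the instance nor $C$ depends on $T,m,\eta,u$.*

*(a) For each $\varepsilon\in(0,1]$ there is an instance on which, for all $u\ge1$,*
$$\mathbb P\{N_1(T)\le Cu/\eta\}\ge\exp\Big(-\frac{(1+\varepsilon)u+C}{\eta}-2me^{-u}\Big).$$

*(b) There is an instance on which $\mathbb P\{N_1(T)\le2/\eta\}\ge e^{-Cm}$.*

**Lemma 4.7.** *If $m=\Omega(L)$ and $m\le T^{1/5}$, then on every instance each sub-optimal arm $i$ satisfies*
$$\mathbb E[N_i(T)]\ge(1-o(1))\,\frac{\min\{(\ln m)/\eta,\ L^2\}}{D(\nu_i,\mu_1)} .$$

*Proof of Theorem 4.5.* On the instance of Lemma 4.6(b), $\mathcal R(T)\ge c\,(T-2\sqrt T)\,e^{-Cm}$. Consistency therefore forces $m=\Omega(L)$.

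Next fix $\varepsilon\in(0,1/4)$ and write $\ln_+=\max\{\ln,0\}$. Apply Lemma 4.6(a) with $u=1+\ln_+(m/(\varepsilon L))$, so that $2me^{-u}\le\varepsilon L$. Suppose that
$$\frac{(1+\varepsilon)u+C}{\eta}\le(1-2\varepsilon)L$$
for infinitely many $T$. For these horizons, $N_1(T)\le CL$ with probability at least $T^{-(1-\varepsilon)}$. The regret is then $\Omega(T^\varepsilon)$, contradicting consistency. So there is a constant $C_\varepsilon$ such that, for all large $T$,
$$\frac1\eta\ge\frac{(1-2\varepsilon)L}{(1+\varepsilon)\ln_+(m/L)+C_\varepsilon}.\tag{3}$$
As $\varepsilon$ is arbitrary, a constant $\eta$ requires $\ln m\ge(\eta-o(1))L$. This proves part 1.

If $m/L\to\infty$, then (3) gives $(\ln m)/\eta\ge(1-o(1))\rho L$. Along horizons with $m\le T^{1/5}$, we eventually have $\rho L\le L^2$, and Lemma 4.7 gives part 2. Along the other horizons $\rho\to1$, and Theorem 2.1 gives part 2.

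If $m=O(L)$, then (3) gives $1/\eta=\Omega(L)$, and part 1 gives $\ln m\ge\ln L-O(1)$. Lemma 4.7 proves part 3. ∎

The two theorems together determine the required ensemble size.

**Corollary 4.8.** *Consider ensemble sizes with $m\le T^\alpha$ for some constant $\alpha<1$.*

1. *If $m=(\ln T)^{\gamma+o(1)}$ with $\gamma>1$, the best consistent tuning has regret $\big(\frac{\gamma}{\gamma-1}+o(1)\big)\Lambda\ln T$ on every instance.*
2. *Some choice of $\eta$ is asymptotically optimal if and only if $\ln m/\ln\ln T\to\infty$.*
3. *Some choice of $\eta$ gives $O(\ln T)$ regret on every instance if and only if $\liminf\,\ln m/\ln\ln T>1$.*
4. *For a constant $\eta\in(0,1)$, a size $T^{\eta+o(1)}$ suffices for asymptotic optimality, and $T^{\eta-o(1)}$ is necessary for consistency.*

*Proof.* We have $1/\rho=1-\ln\ln T/\ln m$. Parts 1–3 follow from Theorems 4.2 and 4.5. For necessity in parts 2 and 3, pass to a subsequence along which $m/L$ is bounded or tends to infinity. For part 4, apply Theorem 4.2 to the smallest $m\ge eL$ with $\eta_*\ge\eta$, and use Theorem 4.5(1). ∎

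**Discussion.** Table 1 compares the guarantees. Taking $\eta=1$ in Theorem 4.5(1) shows that uninflated ensemble sampling needs $T^{1-o(1)}$ models even to be consistent. Inflation reduces the requirement for full optimality to any size that grows faster than every power of $\ln T$.

**Table 1.** Ensemble sampling in $K$-armed bandits. The first two rows specialize linear-bandit bounds that hold with high probability. The other rows concern expected regret.

| | Ensemble size | Regret |
|---|---|---|
| Lee and Oh (2024); Janz et al. (2026) | $O(K\ln T)$ | $\tilde O(K^{3/2}\sqrt T)$ |
| Hwang and Oh (2026), with redrawing and failure probability $\delta$ | $O(K\ln(K\ln T)+\ln\frac1\delta)$ | $\tilde O(K\sqrt T)$ |
| This paper | $o(\ln T)$ | not consistent |
| This paper | $\Theta(\ln T)$ | $\Omega(\ln T\ln\ln T)$ |
| This paper | $(\ln T)^\gamma$, $\gamma>1$ | $(\frac\gamma{\gamma-1}+o(1))\Lambda\ln T$, tight |
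| This paper | $(\ln T)^{\omega(1)}$ | $(1+o(1))\Lambda\ln T$, optimal |

## 5 Conclusion

We have shown that replacing a posterior by $m$ persistent models costs exactly a factor $\ln m/\ln(m/\ln T)$ in asymptotic regret. The same formula holds for additive Gaussian perturbations and for bootstrap weights. Our tuning uses the horizon, and the lower-order terms decay slowly and depend on the instance. The lower bound concerns the two versions of Algorithm 1 and does not exclude other ways of using an ensemble. Sharp finite-time bounds and an anytime version with a growing ensemble remain open.

# Appendix

Appendix A collects standard facts. Appendices B, C, D and E prove Lemmas 4.1, 4.3, 4.6 and 4.7.

## A Useful Facts

**Fact A.1.** For $\zeta\sim\mathcal N(0,1)$ and $y\ge0$,
$$e^{-(y+1)^2/2-1}\le\mathbb P\{\zeta>y\}\le e^{-y^2/2}.$$
The lower bound follows by integrating the density over $[y,y+1]$.

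**Fact A.2** (Chernoff bound). If $B\sim\mathrm{Binomial}(m,p)$, then $\mathbb P\{B<mp/2\}\le e^{-mp/8}$.

**Fact A.3.** If $w\sim\mathrm{Gamma}(\eta)$ and $v>-1$, then $\mathbb E[e^{-vw}]=(1+v)^{-\eta}$. Under the law reweighted in proportion to $e^{-vw}$, the variable $w$ has mean $\eta/(1+v)$ and variance $\eta/(1+v)^2$. A sum of independent rate-one Gamma variables is Gamma, and the shapes add.

## B Proofs for Lemma 4.1

*Proof for ES-G.* Given the rewards, $\theta_n\sim\mathcal N\big(\bar X_n,\frac1{\eta(n+1)}\big)$. Also, for each fixed $\varepsilon>0$,
$$\mathbb P\{|\bar X_n-\mu|>\varepsilon\}\le Ce^{-cn}.\tag{4}$$

(a) Put $y=\sqrt{2\eta Z_n}$. By Fact A.1, $p_n\ge\mathbb P\{\zeta>y\}\ge\exp(-\eta Z_n-y-3/2)$. Finally, $y+3/2\le3(1+\eta Z_n)^{3/4}$.

(b) The strong law gives $Z_n/n\to(x-\mu)^2/2$. Since $x-\sqrt{2D'}>\mu$, (4) shows that $\bar X_n\le x-\sqrt{2D'}$ except with probability $Ce^{-cn}$. On that event Fact A.1 gives $p_n\le e^{-D'\eta n}$.

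(c) Put $\Delta=\mu-x>0$. Then $Z_n$ has the law of
$$\frac{(x-n\Delta+\sqrt n\,\zeta)_+^2}{2(n+1)} .$$
For each $n$, $\mathbb E[e^{Z_n}]$ is finite because $n/(n+1)<1$. For all large $n$ we have $x-n\Delta\le-\sqrt n$, and so $\mathbb E[e^{Z_n}]\le\mathbb E[e^{(\zeta-1)_+^2/2}]<\infty$. This gives a bound uniform in $n$.

By (4), $\bar X_n\ge x+\Delta/2$ except with probability $Ce^{-cn}$. On that event $1-p_n\le e^{-\eta n\Delta^2/8}$. ∎

*Proof for ES-B.* For $n=0$ we have $p_0=1$ and $Z_0=0$, so let $n\ge1$. Put
$$a_s=U_s-1=\frac{x-X_s}{1-x},\qquad Y=\sum_{s=1}^nw_sa_s,\qquad\psi(\lambda)=\sum_{s=1}^n\ln(1+\lambda a_s).$$
Then $a_s\ge-1$, $|a_s|\le A:=1/(1-x)$, and $Z_n=\max_{[0,1]}\psi$. The event $\theta_n>x$ is the event $w_0>Y$. Write $\mathbb E_w$ for expectation given the rewards. Since $w_0\sim\mathrm{Exp}(1)$, and by Fact A.3,
$$p_n=\mathbb E_w[e^{-Y_+}],\qquad\mathbb E_w[e^{-\lambda Y}]=e^{-\eta\psi(\lambda)}\quad\text{for }-1/A<\lambda<1.\tag{5}$$

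(a) Let $\delta=(1+\eta n)^{-1/4}$, and let $\lambda$ maximize $\psi$ on $[0,1-\delta]$. Let $Q$ be the conditional law of the weights, reweighted in proportion to $e^{-\lambda Y}$. The weights remain independent under $Q$. Since $1+\lambda a_s\ge\delta$, Fact A.3 gives
$$\mathbb E_Q[Y]=\eta\psi'(\lambda),\qquad\mathrm{Var}_Q(Y)\le\eta nA^2/\delta^2 .$$
The function $\chi(y)=y_+-\lambda y$ is 1-Lipschitz. By (5) and Jensen's inequality,
$$p_n=e^{-\eta\psi(\lambda)}\,\mathbb E_Q[e^{-\chi(Y)}]\ge\exp\Big(-\eta Z_n-\chi\big(\eta\psi'(\lambda)\big)-A\sqrt{\eta n}/\delta\Big).$$
There are three cases for the middle term.

- If $\lambda=0$, then $\psi'(\lambda)\le0$ and the term is zero.
- If $0<\lambda<1-\delta$, then $\psi'(\lambda)=0$ and the term is zero.
- If $\lambda=1-\delta$, then $0\le\psi'(\lambda)\le nA$ and the term is at most $\delta\eta nA$.

Both $\delta\eta n$ and $\sqrt{\eta n}/\delta$ are at most $(1+\eta n)^{3/4}$. This proves (a) with $C=2A$.

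(b) Fix $\delta\in(0,1)$. For $\lambda\in[0,1]$ and $\lambda'=(1-\delta)\lambda$, we have $1+\lambda'a_s\ge(1-\delta)(1+\lambda a_s)$. Hence restricting to $\lambda\le1-\delta$ lowers both $Z_n/n$ and the maximum in (1) by at most $-\ln(1-\delta)$.

On $[0,1-\delta]$ the functions $\lambda\mapsto\ln(1+\lambda a_s)$ are uniformly bounded and uniformly Lipschitz. The strong law therefore holds uniformly in $\lambda$, and $\limsup_nZ_n/n\le D(\nu,x)-\ln(1-\delta)$. Letting $\delta\downarrow0$ proves the first claim.

The same comparison provides a fixed $\lambda\in[0,1)$ with $\mathbb E\ln(1+\lambda a_1)>D'$. By Hoeffding's inequality, $\psi(\lambda)\ge D'n$ except with probability $e^{-cn}$. Since $Y_+\ge\lambda Y$, (5) gives $p_n\le e^{-\eta\psi(\lambda)}$, which proves the second claim.

(c) We expand the product, as is done for universal portfolios (Cover and Ordentlich, 1996). Let $e_k$ be the average of $\prod_{s\in S}U_s$ over the subsets $S\subseteq[n]$ of size $k$. For every $\lambda\in[0,1]$,
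$$\prod_{s=1}^n(1-\lambda+\lambda U_s)=\sum_{k=0}^n\binom nk\lambda^k(1-\lambda)^{n-k}e_k\le\sum_{k=0}^ne_k .$$
We have $\mathbb E[e_k]=(\mathbb E U_1)^k$ and $\mathbb EU_1=\frac{1-\mu}{1-x}<1$. Hence $\mathbb E[e^{Z_n}]\le\frac{1-x}{\mu-x}$.

For the second claim, let $b=-\mathbb E[a_1]/2\in(0,1/2]$. By Hoeffding's inequality, $\sum_sa_s\le-bn$ except with probability $e^{-cn}$. Take $v=b/(2A^2)$, so that $|va_s|\le1/4$. On this event, (5) and the inequality $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$ give
$$1-p_n\le\mathbb P_w\{Y\ge0\}\le\mathbb E_w[e^{vY}]\le\exp\big(\eta n(-vb+v^2A^2)\big)=e^{-\eta nvb/2}.\qquad∎$$

## C Proofs for Lemma 4.3

Here $p_n$ and $Z_n$ refer to arm 1.

**Step 1: one model.** We show that there is a constant $C_0$ such that, for all $z\ge1$ and $\eta\in(0,1]$,
$$\mathbb P\Big\{\inf_{n\ge0}p_n<e^{-h(z)}\Big\}\le C_0e^{-z},\qquad\text{where } h(z)=\eta z+C_0(1+\eta z)^{3/4}.\tag{6}$$

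Let $n_z=\lceil(z+1/\eta)/c\rceil$, with $c$ from Lemma 4.1(c). For $n>n_z$ we have $e^{-c\eta n}<1/2$. By that lemma, $p_n\ge1/2$ for all $n>n_z$, except with probability $\sum_{n>n_z}Ce^{-cn}=O(e^{-z})$.

For the remaining $n$, Markov's inequality applied to $e^{Z_n}$ and a union bound give
$$\max_{n\le n_z}Z_n\le z+\ln(n_z+1)$$
except with probability $Ce^{-z}$. We have $\eta(n_z+1)\le C(1+\eta z)$. Since $\ln y\le y^{3/4}$ and $\eta\le\eta^{3/4}$, it follows that
$$\eta\ln(n_z+1)\le\big(\eta(n_z+1)\big)^{3/4}\le C(1+\eta z)^{3/4}.$$
Substituting these bounds into Lemma 4.1(a) proves (6) for a large enough $C_0$.

**Step 2: the ensemble.** Since $\eta L\le r-r^{4/5}$ and $r\to\infty$, for large $T$ we have
$$h(L)\le r-r^{4/5}+C_0(1+r)^{3/4}\le r-\ln16 .$$
The function $h$ is increasing and $me^{-r}=L$. Thus $me^{-h(z)}\ge16L$ for all $z\in[1,L]$. Apply Fact A.2 given the rewards, with a union bound over $n<T$. For $z\in[1,L]$,
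$$\mathbb P\big\{f_*<\tfrac12e^{-h(z)}\big\}\le C_0e^{-z}+Te^{-2L}\le(C_0+1)e^{-z}.\tag{7}$$

Let $G=\{f_*\ge\frac12e^{-h(L)}\}$. Taking $z=L$ in (7) gives $\mathbb P(G^c)=O(1/T)$.

On $G$, either $f_*\ge\frac12e^{-h(1)}$, or $\frac12e^{-h(z+1)}\le f_*<\frac12e^{-h(z)}$ for some integer $z\in[1,L]$. By (7),
$$\mathbb E[f_*^{-\kappa}\mathbf 1_G]\le2^\kappa e^{\kappa h(1)}+2^\kappa(C_0+1)\sum_{z\ge1}e^{\kappa h(z+1)-z}.$$
Since $\eta\le(\ln m)/L\le\alpha$, we have $h(z)\le\alpha z+C_0(1+z)^{3/4}$. As $\kappa\alpha<1$, the right-hand side is bounded uniformly in $T$. ∎

## D Proofs for Lemma 4.6

We use the inequality $(1-e^{-u})^m\ge\exp(-2me^{-u})$, valid for $u\ge1$.

*Proof for ES-G.* Take $\mu_1=1$ and $\mu_k=0$ for $k\ge2$. Put $\sigma=\eta^{-1/2}\ge1$. For an integer $n_0\ge0$ and a number $b>0$, define the events
$$E=\{\theta_{1,n_0}^j\le-\sigma b\ \text{ for all }j\},$$
$$F=\Big\{\theta_{k,n}^{J_t}>-\sigma b\ \text{ for all }t\ge1,\ k\ge2,\ n\ge0\text{ with }n\ge\tfrac{t-1-n_0}{K-1}\Big\}.$$
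They are independent, because $E$ involves only arm 1, while $F$ involves only the other arms and $(J_t)$.

For fixed $t$, $k\ge2$ and $n$, the variable $\theta_{k,n}^{J_t}$ is a centred Gaussian with variance at most $2\sigma^2/(n+1)$. A union bound gives
$$\mathbb P(F^c)\le K\sum_{n\ge0}(Kn+n_0+1)\,e^{-b^2(n+1)/4}.$$
Choose $b$, depending only on $K$ and $n_0$, so that this is at most $1/2$.

Suppose that $E\cap F$ holds and arm 1 has exactly $n_0$ pulls before round $t$. Some other arm then has at least $(t-1-n_0)/(K-1)$ pulls, and model $J_t$ strictly prefers it to arm 1. So arm 1 never receives another pull, and
$$\mathbb P\{N_1(T)\le n_0\}\ge\mathbb P(E)/2 .$$

For (b), take $n_0=0$. Then $\mathbb P(E)=\mathbb P\{\zeta\le-b\}^m$, which gives the claim.

For (a), take $n_0=\lceil2/\varepsilon\rceil$. We can write
$$(n_0+1)\,\theta_{1,n_0}^j=S+\sigma\sqrt{n_0+1}\,\zeta_j,$$
where $S\sim\mathcal N(n_0,n_0)$ and the $\zeta_j\sim\mathcal N(0,1)$ are independent. The event $E$ occurs if both
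$$\max_j\zeta_j\le\sqrt{2u}\qquad\text{and}\qquad S\le-\sigma\big(\sqrt{2u(n_0+1)}+(n_0+1)b\big).$$
The first condition has probability at least $\exp(-2me^{-u})$. The second has probability $\mathbb P\{\zeta\ge y\}$ for some $y\ge0$ with
$$y+1\le\sigma\big(\sqrt{2u(1+\varepsilon/2)}+C\big).$$
By Fact A.1 and $C\sqrt u\le\varepsilon u/2+C^2/(2\varepsilon)$, this probability is at least $\exp(-\sigma^2((1+\varepsilon)u+C))$ for a larger $C$. The factor $1/2$ is absorbed in $C$, and $n_0\le Cu/\eta$. ∎

*Proof for ES-B.* Let every arm $k\ge2$ always pay $1/2$. All values of these arms are then strictly above $1/2$. Let arm 1 be Bernoulli, paying $0$ with probability $2^{-(1+\varepsilon)}$. Its mean exceeds $1/2$. If $\theta_{1,n_0}^j\le1/2$ for all $j$, then $N_1(T)\le n_0$.

For (a), take $n_0=\lceil u/(\eta\ln2)\rceil\le3u/\eta$. The first $n_0$ rewards of arm 1 are all zero with probability
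$$2^{-(1+\varepsilon)n_0}\ge\exp\big(-((1+\varepsilon)u+2)/\eta\big).$$
Given this, (5) shows that each model independently exceeds $1/2$ with probability $2^{-\eta n_0}\le e^{-u}$. This proves (a).

For (b), take $\varepsilon=1$ and $n_0=\lceil1/\eta\rceil\le2/\eta$. The fraction of zeros among the first $n_0$ rewards lies in $[0,1]$ and has mean $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. Condition on any such rewards.

A model has value at most $1/2$ exactly when its total weight on ones, including $w_0$, is at most its total weight on zeros. These totals are independent Gamma variables with shapes at most $3$ and at least $1/8$, respectively. So each model independently has value at most $1/2$ with probability at least
$$c_0=\mathbb P\{\mathrm{Gamma}(3)\le\mathrm{Gamma}(1/8)\}>0,$$
where the two variables are independent. The overall probability is at least $c_0^m/8\ge e^{-Cm}$. ∎

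## E Proofs for Lemma 4.7

Fix a threshold $x>\mu_1$, with $x<1$ for ES-B. Fix $D'>D(\nu_i,x)$ and $\varepsilon\in(0,1)$, and put
$$n_0=\Big\lfloor\frac{1-\varepsilon}{D'}\min\Big\{\frac{\ln m}{\eta},\,L^2\Big\}\Big\rfloor .$$
We define three events, each with probability tending to one.

**Event $E_1$: $f_{i,n}>0$ for all $n\le n_0$.** Let $p_n$ and $Z_n$ refer to arm $i$. By Lemma 4.1(b), $M=\sup_n(Z_n-D'n)$ is finite almost surely. Its law does not depend on $T$, so $M\le\sqrt{\ln m}$ with probability tending to one. On that event, every $n\le n_0$ satisfies
$$\eta Z_n\le(1-\varepsilon)\ln m+\sqrt{\ln m},\qquad\eta n\le(\ln m)/D'.$$
Lemma 4.1(a) then gives $p_n\ge m^{-1+\varepsilon/2}$ for large $T$. Since $n_0=O(L^2)=O(m^2)$,
$$\mathbb P(E_1^c)\le o(1)+(n_0+1)\exp(-m^{\varepsilon/2})=o(1).$$

**Event $E_2$: $f_{k,n}=0$ for every arm $k$ and all $n\ge T^{2/3}$.** Every mean is below $x$, and $\eta\ge T^{-1/2}$. By (2),
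$$\mathbb P(E_2^c)\le Km\sum_{n\ge T^{2/3}}Ce^{-c\eta n}=O\big(m\sqrt T\,e^{-cT^{1/6}}\big)=o(1).$$

**Event $E_3$: $J_t=j_t$ in more than $K\lceil T^{2/3}\rceil$ rounds.** Here $j_t$ is the model that gives arm $i$ the largest value at the start of round $t$, with ties broken by index. It is determined by the table and $J_1,\dots,J_{t-1}$. The number of rounds with $J_t=j_t$ is therefore $\mathrm{Binomial}(T,1/m)$, with mean at least $T^{4/5}$. Fact A.2 gives $\mathbb P(E_3^c)=o(1)$.

Suppose that all three events hold and $N_i(T)\le n_0$. By $E_1$, model $j_t$ puts arm $i$ above $x$ in every round. Whenever $J_t=j_t$, the pulled arm thus has a value above $x$. By $E_2$, that arm has fewer than $T^{2/3}$ earlier pulls. There are at most $K\lceil T^{2/3}\rceil$ such rounds, which contradicts $E_3$.

Hence $N_i(T)\ge n_0+1$ with probability tending to one. Letting $\varepsilon\downarrow0$, $D'\downarrow D(\nu_i,x)$ and $x\downarrow\mu_1$ completes the proof. ∎
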